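# CONDITION-NUMBER-FREE WIDTH AND OPTIMAL RATES FOR OPERATOR NETWORKS WITH VARIATIONAL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the training of deep operator networks on the Galerkin residual of an elliptic PDE with system matrix $A$. The existing guarantee, based on restricted strong convexity, assumes two conditions along the trajectory, one of which forces a width of order $\kappa(A)^4$. We remove both and prove that gradient descent converges linearly to zero loss at a width independent of $\kappa(A)$. The result allows any Lipschitz activation, including ReLU, and its rate is sharp. For smooth activations, we further show that restarted Nesterov momentum, applied to all layers, lowers the iteration count from order $\kappa(A)^2$ to the optimal order $\kappa(A)$. The width is again independent of $\kappa(A)$, without even a logarithmic loss. As a consequence, one width suffices for every mesh.

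## 1 INTRODUCTION

Operator learning approximates the map from the data of a PDE to its solution. The Finite Element Operator Network (Lee et al., 2023) and the Unsupervised Legendre–Galerkin Network (Choi et al., 2023) do this without precomputed solutions. They predict the coefficients of the solution in a fixed basis and minimize the residual of the Galerkin system $A\alpha=\mathbf g$.

This loss inherits the ill-conditioning of $A$. For finite elements of mesh size $h$, the condition number $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$ has order $h^{-2}$. The paper *Understanding Optimization of Operator Networks with Variational Loss for Solving PDEs*, cited below as [U], analyzes gradient descent (GD) through restricted strong convexity (RSC). Its Theorem 3.4 gives a one-step decrease proportional to $\kappa(A)^{-2}$, provided that the iterates stay in a prescribed ball and a trajectory-dependent quantity $q_t$ stays large. The second condition requires a width of order $\kappa(A)^4$, that is, $h^{-8}$.

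General results on lazy training (Chizat et al., 2019) and on momentum for deep networks (Liao & Kyrillidis, 2024) also have hypotheses that deteriorate polynomially with the condition number of the loss. We show that, for operator networks, conditioning affects only the training time. Our contributions are the following.

- **Convergence at a width independent of $\kappa(A)$.** Under a condition on the initialization alone, GD reduces the loss geometrically at every step (Theorem 3.4).
- **Acceleration at a width independent of $\kappa(A)$.** Restarted Nesterov momentum needs a number of steps linear in $\kappa(A)$ (Theorem 4.1).
- **Optimality.** The GD rate is sharp, and no gradient-span method improves on the order $\kappa(A)$ at any width (Proposition 3.5).
- **Explicit widths.** With $M$ samples, least kernel eigenvalue $\lambda_*$ and targets of bounded kernel norm, width $\widetilde O(M/\lambda_*)$ suffices for all discretizations simultaneously (Corollary 5.1).

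## 2 PRELIMINARY

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm.

### 2.1 NEURAL NETWORKS

We use the architecture of [U], with depth $L$, width $m$ and $N$ outputs. For inputs $\omega_1,\dots,\omega_M\in\mathbb R^{m_0}$, set

$$F_0=m_0^{-1/2}[\omega_1,\dots,\omega_M],\qquad F_l=m^{-1/2}\phi(W^{(l)}F_{l-1}),\qquad \Phi(W)=F_L\in\mathbb R^{m\times M}.$$

The parameters are $\theta=(V,W)$, where $V\in\mathbb R^{N\times m}$ and $W=(W^{(1)},\dots,W^{(L)})$. The prediction $\widehat\alpha(\omega_i)$ is the $i$-th column of $V\Phi(W)$. All layers are trained with the same step size.

### 2.2 OPERATOR NETWORK WITH THE VARIATIONAL LOSS

A Galerkin discretization with basis $\varphi_1,\dots,\varphi_N$ gives an invertible matrix $A\in\mathbb R^{N\times N}$, not necessarily symmetric, and load vectors $\mathbf g_i$. Let $Y=A^{-1}[\mathbf g_1,\dots,\mathbf g_M]$ collect the discrete solutions. The loss is

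$$\mathcal L(\theta)=\frac1{2M}\sum_{i=1}^M\|A\widehat\alpha(\omega_i)-\mathbf g_i\|^2=\frac1{2M}\|A(V\Phi(W)-Y)\|^2 .$$

The algorithms never use $Y$.

## 3 CONVERGENCE OF GRADIENT DESCENT

### 3.1 GLOBAL CONVERGENCE WITH THE VARIATIONAL LOSS

**Assumption 1** (Activation). *The function $\phi$ is 1-Lipschitz. Where it is not differentiable, backpropagation uses a value $\phi'\in[-1,1]$.*

We write $\Phi'(W)$ for the resulting Jacobian, and call $\phi$ *smooth* if $\phi'$ is Lipschitz.

**Assumption 2** (Inputs and hidden weights). *The inputs satisfy $\|\omega_i\|^2\le m_0$. The entries of $W_0$ are independent $\mathcal N(0,\sigma_0^2)$ variables.*

Let $G=\Phi(W_0)^\top\Phi(W_0)$, with smallest and largest eigenvalues $\lambda$ and $\Lambda$. The main theorems are deterministic and use only the following property.

**Definition 3.1.** *The point $W_0$ is $\ell$-regular if $\lambda>0$ and, on the ball $\|W-W_0\|\le\sqrt\lambda/\ell$, the map $\Phi$ is $\ell$-Lipschitz and $\|\Phi'(W)\|_2\le\ell$. It is smoothly $\ell$-regular if, in addition, $\Phi$ is differentiable and $\Phi'$ is $\ell$-Lipschitz in operator norm on this ball.*

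To bound $\lambda$ at a random initialization, we use the kernel

$$K=\mathbb E_{w\sim\mathcal N(0,\sigma_0^2I)}\big[\phi(F_0^\top w)\phi(F_0^\top w)^\top\big],\qquad \lambda_*=\lambda_{\min}(K).$$

**Assumption 3** (Nondegeneracy). *We have $\lambda_*>0$. If $L\ge2$, then $|\mathbb E_{z\sim\mathcal N(0,s^2)}\phi'(z)|$ is bounded away from zero on every interval $0<s\le s_0$.*

The second condition holds for ReLU, softplus, tanh and the sigmoid. For ReLU, the first holds when the inputs are nonzero and pairwise nonparallel. Unless called absolute, constants $c,C>0$ depend only on $L$, $\phi$ and positive upper and lower bounds for $\sigma_0$.

**Lemma 3.2** (Initialization). *Let Assumptions 1 and 2 hold.*

1. *With probability at least $1-(L+M)e^{-m/2}$, we have $\Lambda\le CM$, and $W_0$ is $\ell$-regular with $\ell=C\sqrt{M/m}$ whenever $\lambda>0$. For smooth $\phi$, it is then smoothly $\ell$-regular.*
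2. *Let Assumption 3 also hold. Fix $\delta\in(0,1)$ and put $\mathsf l=\log(2+M/(\lambda_*\delta))$. If $m\ge C\,\mathsf l^2M/\lambda_*$, then with probability at least $1-\delta$ the conclusions of part 1 hold and $\lambda\ge c\lambda_*$. If $L=1$ or the odd part of $\phi$ is linear, as for ReLU and softplus, then also $G\succeq cK$.*

*Proof.* See Appendix B.1. $\square$

For $k\ge0$, let $P_k$ be the orthogonal projection onto the right singular vectors of $A$ with singular values in $(2^{-k-1},2^{-k}]\,\sigma_{\max}(A)$. Define the norm

$$\nu(V)=\Big(\sum_k\|P_kV\|_2^2\Big)^{1/2}.$$

At most $1+\log_2\kappa(A)$ of the $P_k$ are nonzero, so

$$\|V\|_2\le\nu(V)\le\min\big\{\|V\|,\ \sqrt{1+\log_2\kappa(A)}\,\|V\|_2\big\}.\tag{1}$$

We also set

$$\nu_0=\nu(V_0),\qquad R=\|(V_0\Phi(W_0)-Y)G^{-1/2}\|,\qquad n=1+\lfloor\log_2(\Lambda/\lambda)\rfloor,$$

$$\gamma=\frac{\sigma_{\max}(A)^2\Lambda}{M},\qquad \bar\kappa=\kappa(A)\sqrt{\Lambda/\lambda}.$$

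Fix $\varepsilon\in(0,1]$. We consider the iteration

$$\theta_{t+1}=\theta_t-\frac{\tau_t}{\gamma}\nabla\mathcal L(\theta_t),\qquad 0<\tau_t\le2-\varepsilon,\tag{2}$$

under the condition

$$\ell^2\sqrt n\,(\nu_0^2+nR^2)\le10^{-6}\varepsilon^3\lambda .\tag{3}$$

Since $\ell^2=CM/m$, this is a lower bound on the width. After replacing $\nu_0$ by its upper bound $\|V_0\|$, it involves $A$ only through the solutions $Y$.

**Lemma 3.3** (Motion of the parameters). *If $W_0$ is $\ell$-regular and (3) holds, then the iterates (2) converge, and*

$$\sum_{t\ge0}\|W_{t+1}-W_t\|\le\frac{\varepsilon\sqrt\lambda}{96\sqrt n\,\ell},\qquad \sup_t\|\theta_t-\theta_0\|\le2\nu_0+\frac{96\sqrt n\,R}{\varepsilon}.$$

*Proof.* See Appendix B.3. $\square$

**Theorem 3.4** (Optimization of the variational loss). *Let $A$ be any invertible matrix. If $W_0$ is $\ell$-regular and (3) holds, then for every $t\ge0$,*

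$$\mathcal L(\theta_{t+1})\le\Big(1-\frac{\tau_t(2-\tau_t)}{2\kappa(A)^2}\cdot\frac\lambda\Lambda\Big)\mathcal L(\theta_t).$$

*If $\sum_t\tau_t=\infty$, the iterates converge to a point of zero loss.*

*Proof.* See Appendix B.3. $\square$

### 3.2 THE IMPACT OF THE CONDITION NUMBER

With $\tau_t=1$, Theorem 3.4 reduces the loss by a constant factor every $O(\bar\kappa^2)$ steps. Replacing $(A,\mathbf g_i)$ by $(PA,P\mathbf g_i)$, for an invertible preconditioner $P$, leaves $Y$ and $R$ unchanged. Preconditioning therefore changes the rate while the same width remains sufficient. The dependence of the rate on conditioning is unavoidable.

**Proposition 3.5** (Lower bounds). *Let $V_0=0$.*

1. *For every $A$ and every $\ell$-regular $W_0$, there is $Y\ne0$ satisfying (3) such that every iteration (2) has $\mathcal L(\theta_t)\ge\mathcal L(\theta_0)/4$ for $t\le\varepsilon\bar\kappa^2/256$.*
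2. *Let $\kappa>1$ and $1\le t<N$. There are a matrix $A$ with $\kappa(A)=\kappa$ and nonzero loads with the following property. At any width and depth, every sequence with arbitrary $W_s$ and with $V_{s+1}\in\operatorname{span}\{\nabla_V\mathcal L(\theta_i):i\le s\}$ satisfies*
$$\mathcal L(\theta_t)\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2t}\mathcal L(\theta_0).$$

*Proof.* See Appendix B.4. Part 2 adapts the classical Krylov argument (Nemirovski & Yudin, 1983). $\square$

### 3.3 RELATION TO RSC AND KERNEL ANALYSES

In the notation of [U], condition (A2) of its Theorem 3.4 implies

$$q_t>\kappa(A)^2c_H\sqrt{2Nc^*/m}.$$

Its Lemmas B.1 and B.2 give $q_t\le N\varrho^2$ and $c^*\ge N$. Hence (A2) can hold only if $m>2c_H^2\varrho^{-4}\kappa(A)^4$. Theorem 3.4 above has no such restriction. It also proves confinement of the iterates, identifies the limiting loss as zero, and removes the unquantified factor $1-\delta_t$ from the rate in [U].

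Kernel analyses usually confine the iterates by bounding the length of the whole trajectory. The Polyak–Łojasiewicz bound on this length can be as large as $\bar\kappa R$. Some growth is unavoidable: even for quadratics, the worst-case length grows like the square root of the logarithm of the condition number (Gupta et al., 2021).

We instead bound the length of the hidden trajectory only. Its gradient depends on the weighted residual $U$ through

$$V^\top U=\sum_k(P_kV)^\top(P_kU).$$

Each spectral band of $A$ thus contributes a product of two square-summable quantities, and the number of bands disappears from the estimate.

## 4 AN ACCELERATED ALGORITHM

Proposition 3.5 leaves a gap between $\kappa(A)^2$ and $\kappa(A)$. Nesterov's method with periodic restarts closes it.

---

**Algorithm 1** Restarted Nesterov momentum on all layers.

**Input:** $\theta^{(0)}=\theta_0$ and an integer $T_0\ge46\bar\kappa$.

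For $i=0,1,\dots$, set $x_{-1}=x_0=\theta^{(i)}$ and compute, for $0\le t<T_0$,

$$y_t=x_t+\frac t{t+5}(x_t-x_{t-1}),\qquad x_{t+1}=y_t-\frac1{8\gamma}\nabla\mathcal L(y_t).\tag{4}$$

Then set $\theta^{(i+1)}=x_{T_0}$.

---

**Theorem 4.1** (Accelerated optimization). *There is an absolute constant $c_0>0$ with the following property. Let $A$ be any invertible matrix, let $W_0$ be smoothly $\ell$-regular, and put $B=\nu_0+nR$. If*

$$\ell\,nB(1+B)\le c_0\sqrt\lambda,\tag{5}$$

*then all iterates of Algorithm 1 stay within distance $100R$ of $\theta_0$, and*

$$\mathcal L(\theta^{(i)})\le4^{-i}\mathcal L(\theta_0)\qquad(i\ge0).$$

*Proof.* See Appendix B.5. $\square$

Thus $\lceil46\kappa(A)\sqrt{\Lambda/\lambda}\,\rceil$ gradient evaluations divide the loss by four. By Proposition 3.5, the dependence on $\kappa(A)$ is optimal among gradient-span methods.

Momentum makes the stiff modes oscillate, so the bandwise contraction behind Lemma 3.3 is no longer available. The proof controls the net displacement of the hidden weights over dyadic time intervals. It matches the interval $t\approx2^j$ with the spectral bands $k\approx j$.

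## 5 APPLICATION TO ELLIPTIC EQUATIONS

**Corollary 5.1** (One width for all discretizations). *Let Assumptions 1–3 hold, let $S\ge1$, and let $\delta,\mathsf l$ be as in Lemma 3.2. Consider all $N$, all invertible $A$, and all $V_0,Y$ with*

$$\|V_0\|^2+\|Y\|^2/\lambda_*\le S^2.\tag{6}$$

*With probability at least $1-\delta$ over $W_0$, simultaneously for all these problems:*

- *the conclusions of Theorem 3.4 hold if $m\ge C\varepsilon^{-3}S^2\,\mathsf l^2M/\lambda_*$;*
- *the conclusions of Theorem 4.1 hold if $\phi$ is smooth and $m\ge CS^4\,\mathsf l^6M/\lambda_*$.*

*If $L=1$ or the odd part of $\phi$ is linear, then $\|Y\|^2/\lambda_*$ in (6) may be replaced by the smaller quantity $\operatorname{tr}(YK^{-1}Y^\top)$.*

*Proof.* The event in Lemma 3.2 does not involve $N$, $A$, $V_0$ or $Y$. On it, $n\le C\mathsf l$, $\nu_0\le S$ and $R\le\|V_0\|+\|YG^{-1/2}\|\le CS$. Substitute these bounds, $\ell^2=CM/m$ and $\lambda\ge c\lambda_*$ into (3) and (5). $\square$

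The normalization $\|V_0\|_2=1$ of [U] contributes at most $N$ to (6), with no dependence on $\kappa(A)$. By (1) and $\|V_0\Phi(W_0)G^{-1/2}\|^2\le M$, this contribution may alternatively be taken to be $M+1+\log_2\kappa(A)$. With $\|V_0\|\le1$, neither $N$ nor $\kappa(A)$ appears.

**Mesh independence.** Suppose that the bilinear form is coercive on $H_0^1$ with constant $c_a$. Scale the basis so that $\|\alpha\|\le C_b\|\sum_k\alpha_k\varphi_k\|_{L^2}$. For $L^2$-normalized nodal bases of fixed degree on shape-regular meshes, $C_b$ is independent of the mesh. Testing the Galerkin equation with its solution gives

$$\|A^{-1}\mathbf g\|\le(C_b/c_a)\|g\|_{H^{-1}}.$$

For $\|V_0\|\le1$ and fixed forcing terms in $H^{-1}$, condition (6) therefore holds with the same $S$ on every mesh.

**Forcing coefficients as inputs.** Suppose also that $g(\cdot,\omega)=m_0^{-1/2}\sum_j\omega^{(j)}f_j$, and that the odd part of $\phi$ is $\mu z$ with $\mu\ne0$. Then $Y=EF_0$ for a matrix $E$ with $\|E\|^2\le(C_b/c_a)^2\sum_j\|f_j\|_{H^{-1}}^2$. Odd and even functions of a centered Gaussian vector are orthogonal, so $K\succeq\mu^2\sigma_0^2F_0^\top F_0$. Hence

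$$\operatorname{tr}(YK^{-1}Y^\top)\le\|E\|^2/(\mu\sigma_0)^2.$$

In this case $S$ is also independent of $M$, and both widths are $\widetilde O(M/\lambda_*)$.

The factor $M$ cannot be removed. For softplus, $F_0=I$, $Y=M^{-1/2}I$ and $V_0=0$, we have $\lambda_*\ge\sigma_0^2/4$ and $S\le C$, while zero loss requires $m\ge\operatorname{rank}Y=M$.

## 6 CONCLUSION AND LIMITATIONS

For operator networks with variational loss, the sufficient width does not depend on the conditioning of the discretization. The worst-case iteration count has order $\kappa(A)^2$ for GD with the step sizes (2), and order $\kappa(A)$ with momentum.

The results require $\lambda>0$ and hence $m\ge M$, which the conditional statement in [U] does not formally require. They concern the training loss, in a regime where the features move little. The constants in Lemma 3.2 may grow exponentially with depth. The proofs use the same matrix $A$ for every sample, so they do not cover PDE coefficients that vary with the input. Theorem 4.1 does not cover ReLU.

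## REFERENCES

[U] *Understanding optimization of operator networks with variational loss for solving PDEs.* Manuscript.

S. Arora, S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.

M. Bachmayr, W. Dahmen, C. Duan, M. Oster. Preconditioning and numerical stability in neural network training for parametric PDEs. arXiv:2601.23185, 2026.

A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Restricted strong convexity of deep learning models with smooth activations. ICLR, 2023.

A. Chambolle, C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl., 2015.

L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

J. Choi, N. Kim, Y. Hong. Unsupervised Legendre–Galerkin neural network for solving partial differential equations. IEEE Access, 2023.

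P. Cisneros-Velarde, B. Shrimali, A. Banerjee. Optimization for neural operators can benefit from width. ICML, 2025.

T. De Ryck, F. Bonnet, S. Mishra, E. de Bézenac. An operator preconditioning perspective on training in physics-informed machine learning. ICLR, 2024.

C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.

K. Gupta, S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.

Y. Hong, S. Ko, J. Lee. Error analysis for finite element operator learning methods for solving parametric second-order elliptic PDEs. arXiv:2404.17868, 2024.

J. Y. Lee, S. Ko, Y. Hong. Finite element operator network for solving parametric PDEs. arXiv preprint, 2023.

F. Liao, A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. ALT, 2024.

A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

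Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl., 1983.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.

Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.

W. Su, S. Boyd, E. Candès. A differential equation for modeling Nesterov's accelerated gradient method. JMLR, 2016.

J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

S. Wen, S. Mishra, M. Zeinhofer. Preconditioned physics-informed neural operator training. arXiv:2609.36216, 2026.

X. Xu, Y. Li, Z. Huang. Convergence analysis of wide shallow neural operators within the framework of neural tangent kernel. arXiv:2412.05545, 2024.

## A RELATED WORKS

**Conditioning in operator learning.** Hong et al. (2024) study the role of $\kappa(A)$ in error estimates for finite element operator networks. De Ryck et al. (2024) relate conditioning to linearized training dynamics. Bachmayr et al. (2026) and Wen et al. (2026) develop preconditioned training. Our results concern the nonlinear iteration at finite width and need no preconditioner.

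**RSC and kernel methods.** The analysis in [U] builds on Banerjee et al. (2023). Cisneros-Velarde et al. (2025) treat other neural operators by RSC, also assuming confinement of the iterates. Xu et al. (2024) give a kernel analysis of shallow neural operators.

The closest argument to our GD proof is that of Nguyen (2021). We borrow its splitting of a step into output and hidden updates, and its use of Lipschitz continuity of the features in place of smoothness. That work treats $A=I$ and obtains width of order $M^2/\lambda_*^2$ for two layers and bounded targets, in a different parametrization. Measuring targets in the inverse kernel norm follows Arora et al. (2019). Lemma 3.2 is a variant of standard layerwise concentration arguments, as in Nguyen et al. (2021).

**Momentum.** Iteration (4) is the method of Nesterov (1983) with increased damping. Our Lyapunov function builds on Su et al. (2016) and Chambolle & Dossal (2015). Comparison with a minimizer that moves with the hidden weights is due to Liao & Kyrillidis (2024). Their result allows ReLU, but requires a coupling that is polynomially small in the condition number. Gupta & Wojtowytsch (2024) also use a moving minimizer, and assume an affine projection onto the minimizers in discrete time. The new step here is the dyadic estimate that bounds the accumulated effect of this motion independently of $A$.

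## B PROOFS

### B.1 PROOF OF LEMMA 3.2

*Part 1.* By Gaussian concentration, outside an event of probability $(L+M)e^{-m/2}$, we have $\|W_0^{(l)}\|_2\le3\sigma_0\sqrt m$ for $l\ge2$, and every column of $W_0^{(1)}F_0$ has norm at most $3\sigma_0\sqrt m$.

Work on the ball $\|W-W_0\|\le\sqrt m$. Fix a sample, let $h_l$ be its column in $F_l$, and put $u_l=W^{(l)}h_{l-1}$. The inequality $\|h_l\|\le|\phi(0)|+m^{-1/2}\|u_l\|$ gives $\|h_l\|\le C$ by induction. Hence $\lambda\le C$ and $\Lambda\le CM$.

Let $\Delta$ denote the difference between values at two points of the ball. Then $\Delta h_0=0$ and

$$\|\Delta u_l\|\le C\|\Delta W\|+C\sqrt m\|\Delta h_{l-1}\|,\qquad\|\Delta h_l\|\le m^{-1/2}\|\Delta u_l\|.$$

So $\|\Delta u_l\|+\sqrt m\|\Delta h_l\|\le C\|\Delta W\|$. The derivatives in a unit direction $\dot W$ satisfy

$$\dot u_l=\dot W^{(l)}h_{l-1}+W^{(l)}\dot h_{l-1},\qquad\dot h_l=m^{-1/2}\phi'(u_l)\odot\dot u_l,$$

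which gives $\|\dot u_l\|+\sqrt m\|\dot h_l\|\le C$. For smooth $\phi$, the same formulas give

$$\sqrt m\|\Delta\dot h_l\|\le C\|\Delta u_l\|+\|\Delta\dot u_l\|\le C\|\Delta W\|+C\sqrt m\|\Delta\dot h_{l-1}\|,$$

so $\sqrt m\|\Delta\dot h_l\|\le C\|\Delta W\|$. Summing squares over the samples proves the required bounds with $\ell=C\sqrt{M/m}$. Enlarging $C$ ensures that $\sqrt\lambda/\ell\le\sqrt m$.

*Part 2.* We use the matrix Chernoff bound (Tropp, 2012). If $X_j$ are independent $M\times M$ matrices with $0\preceq X_j\preceq bI$ and $\sum_j\mathbb EX_j\succeq aI$, then

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le a/2\Big)\le Me^{-a/(8b)}.$$

Let $G_l=F_l^\top F_l$ at initialization. Condition on the first $l-1$ layers. Suppose that their columns are bounded as in part 1 and, if $l\ge2$, that $G_{l-1}\succeq c\lambda_*I$. The rows of $\sqrt mF_l$ are independent copies of $\psi=\phi(z)$, where $z\sim\mathcal N(0,\Sigma)$ and $\Sigma=\sigma_0^2G_{l-1}$. Put $K_l=\mathbb E\psi\psi^\top$, so that $K_1=K$.

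For $l\ge2$, let $D=\operatorname{diag}(\mathbb E\phi'(z_i))$. Gaussian integration by parts gives $\mathbb E\psi z^\top=D\Sigma$, and therefore

$$0\preceq\mathbb E(\psi-Dz)(\psi-Dz)^\top=K_l-D\Sigma D.\tag{7}$$

By Assumption 3, $K_l\succeq c\lambda_*I$, with a smaller $c$.

Jensen's inequality gives $\mathbb E\exp(\|\psi\|^2/(CM))\le2$. With $b=C'M\mathsf l$ for a large $C'$, it follows that

$$\mathbb E\big[\|\psi\|^2\mathbf 1_{\|\psi\|^2>b}\big]\le\lambda_{\min}(K_l)/2.$$

The matrix $K_l^{-1/2}\psi\psi^\top K_l^{-1/2}\mathbf 1_{\|\psi\|^2\le b}$ thus has mean at least $I/2$ and norm at most $b/(c\lambda_*)$. The Chernoff bound yields $G_l\succeq K_l/4$, except with probability $M\exp(-cm\lambda_*/(16b))\le\delta/(2L)$.

A union bound over the layers and the event of part 1 proves $\lambda\ge c\lambda_*$. For $L=1$, we have shown $G\succeq K/4$. If the odd part of $\phi$ is $\mu z$, then $D=\mu I$, and iterating (7) gives $G\succeq cK$. $\square$

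### B.2 NORMALIZED VARIABLES

Define

$$\xi=\frac\ell{\sqrt\lambda},\qquad\Psi(W)=\Phi(W)G^{-1/2},\qquad Z(\theta)=V\Psi(W)-YG^{-1/2},\qquad\mathcal HX=\frac{A^\top AXG}{M\gamma}.$$

Then $\Psi(W_0)$ has orthonormal columns and $\|Z(\theta_0)\|=R$. On the ball $\|W-W_0\|\le1/\xi$, the map $\Psi$ satisfies the bounds of Definition 3.1 with $\xi$ in place of $\ell$.

Let $J$ be the Jacobian of $Z$. We have

$$\mathcal L=\frac\gamma2\langle Z,\mathcal HZ\rangle,\qquad\nabla\mathcal L=\gamma J^*\mathcal HZ,\qquad J^*X=\big(X\Psi^\top,\ \Psi'^*[V^\top X]\big).\tag{8}$$

The operator $\mathcal H$ is self-adjoint with spectrum in $[\bar\kappa^{-2},1]$. It preserves each subspace $\{X:P_kX=X\}$, where its spectrum lies in $[4^{-k-1}2^{-n},4^{-k}]$. Finally,

$$\|V^\top X\|\le\sum_k\|P_kV\|_2\|P_kX\|.\tag{9}$$

Sums over $k$ run over the finitely many nonzero $P_k$.

### B.3 PROOFS OF LEMMA 3.3 AND THEOREM 3.4

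Write $\Psi_t=\Psi(W_t)$, $Z_t=Z(\theta_t)$ and $U_t=\tau_t\mathcal HZ_t$. By (8),

$$V_{t+1}=V_t-U_t\Psi_t^\top,\qquad W_{t+1}=W_t-\Psi'(W_t)^*[V_t^\top U_t],\tag{10}$$

$$Z_{t+1}=Z_t-U_t\Psi_t^\top\Psi_t+V_{t+1}(\Psi_{t+1}-\Psi_t).\tag{11}$$

**Proof of Lemma 3.3.** For $0\le i<n$, let $Q_i$ be the spectral projection of $G$ for the interval $(2^{-i-1}\Lambda,2^{-i}\Lambda]$. The norm $[X]=\sum_i\|XQ_i\|$ satisfies $\|X\|\le[X]\le\sqrt n\|X\|$.

On a block $\{X:X=P_kXQ_i\}$, the operator $\mathcal T=\tau_t\mathcal H$ has spectrum in $[a/8,a]$ for some $a\le2-\varepsilon$. Thus $\langle X,\mathcal TX\rangle$ is at least both $a\|X\|^2/8$ and $\|\mathcal TX\|^2/a$. It is therefore at least $\|X\|\|\mathcal TX\|/3$. Since

$$\|X-\mathcal TX\|^2\le\|X\|^2-\varepsilon\langle X,\mathcal TX\rangle,$$

we get $\|X-\mathcal TX\|\le\|X\|-\frac\varepsilon6\|\mathcal TX\|$. Summing over $i$ gives

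$$[P_k(Z_t-U_t)]\le[P_kZ_t]-\frac\varepsilon6\|P_kU_t\|.\tag{12}$$

Set

$$\rho=\frac\varepsilon{96\sqrt n},\qquad b_k=2\|P_kV_0\|_2+\frac{96}\varepsilon[P_kZ_0].$$

The sequence $b=(b_k)$ satisfies $\|b\|\le2\nu_0+96\sqrt nR/\varepsilon$. Hence (3) implies

$$\xi^2\|b\|^2\le4\rho.\tag{13}$$

We prove by induction on $t$ that

$$\xi\sum_{s<t}\|W_{s+1}-W_s\|\le\rho,\qquad\|P_kV_s\|_2\le b_k\quad(s\le t,\ \text{all }k).\tag{14}$$

This holds for $t=0$. Assume it for $t$. Then $\sum_{s<t}\|\Psi_{s+1}-\Psi_s\|\le\rho$. For $s\le t$, it follows that $\|\Psi_s\|_2\le2$ and $\|\Psi_s^\top\Psi_s-I\|_2\le3\rho$. Since $3\rho\sqrt n\le\varepsilon/12$, inequality (12) gives

$$0\le[P_k(Z_s-U_s\Psi_s^\top\Psi_s)]\le[P_kZ_s]-\frac\varepsilon{12}\|P_kU_s\|\qquad(s\le t).\tag{15}$$

For $s<t$, equations (11) and (15) yield

$$[P_kZ_{s+1}]\le[P_kZ_s]-\frac\varepsilon{12}\|P_kU_s\|+\sqrt n\,b_k\|\Psi_{s+1}-\Psi_s\|.$$

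Sum these inequalities and add (15) at $s=t$. The result is

$$\sum_{s\le t}\|P_kU_s\|\le\frac{12}\varepsilon\big([P_kZ_0]+\sqrt n\,\rho b_k\big)\le\frac{b_k}4.\tag{16}$$

By (10), $\|P_k(V_{t+1}-V_0)\|\le b_k/2$, so $\|P_kV_{t+1}\|_2\le b_k$. By (9), (13) and (16),

$$\xi\sum_{s\le t}\|W_{s+1}-W_s\|\le\xi^2\sum_kb_k\cdot\frac{b_k}4\le\rho.$$

This closes the induction and proves the first bound of the lemma.

We have also shown that $\|V_t-V_0\|\le\|b\|/2$ and $\|W_t-W_0\|\le\xi\|b\|^2/4\le\|b\|/4$, which gives the second bound. Finally, (16) implies $\sum_t\|U_t\|<\infty$, so the iterates converge. $\square$

**Proof of Theorem 3.4.** By (1) and (14), $\|V_t\|_2\le\|b\|$ for all $t$. Put $\Delta Z=Z_{t+1}-Z_t$. Equations (10), (11) and (13) give

$$\|\Delta Z+U_t\|\le(3\rho+\xi^2\|b\|^2)\|U_t\|\le7\rho\|U_t\|.$$

Expanding the quadratic form in (8), we obtain

$$\begin{aligned}
\frac{\tau_t}\gamma\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)&=\langle U_t,\Delta Z\rangle+\frac{\tau_t}2\langle\Delta Z,\mathcal H\Delta Z\rangle\\
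&\le\Big(-1+7\rho+\frac{\tau_t}2(1+7\rho)^2\Big)\|U_t\|^2\le-\frac{2-\tau_t}4\|U_t\|^2.
\end{aligned}\tag{17}$$

The last step uses $21\rho+49\rho^2\le\varepsilon/4\le(2-\tau_t)/4$. Since $\|U_t\|^2\ge2\tau_t^2\mathcal L(\theta_t)/(\gamma\bar\kappa^2)$, the stated contraction follows. If $\sum_t\tau_t=\infty$, the loss tends to zero, so the limit from Lemma 3.3 has zero loss. $\square$

### B.4 PROOF OF PROPOSITION 3.5

*Part 1.* Choose $Y$ so that $Z_0=-YG^{-1/2}$ is an eigenvector of $\mathcal H$ with eigenvalue $\bar\kappa^{-2}$. Its norm $R$ may be any positive value allowed by (3). Then $\mathcal L(\theta_0)=\gamma R^2/(2\bar\kappa^2)$, and summing (17) gives $\sum_s\|U_s\|^2\le4R^2/(\varepsilon\bar\kappa^2)$. Hence

$$\|Z_t-Z_0\|=\|V_t\Psi_t\|\le4\sum_{s<t}\|U_s\|\le\frac{8R}{\bar\kappa}\sqrt{t/\varepsilon}.$$

For $t\le\varepsilon\bar\kappa^2/256$, we get $\|Z_t\|\ge R/2$ and thus $\mathcal L(\theta_t)\ge\mathcal L(\theta_0)/4$.

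*Part 2.* Let $z_0,\dots,z_t$ be the ordered extremal points of the degree-$t$ Chebyshev polynomial $T_t$, transplanted to $[1,\kappa^2]$. Let $l_0,\dots,l_t$ be the Lagrange basis at these points. The numbers $l_j(0)$ alternate in sign, as do the extremal values. Interpolating the Chebyshev polynomial therefore gives

$$\Theta:=\sum_j|l_j(0)|=T_t\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)\le\Big(\frac{\kappa+1}{\kappa-1}\Big)^t.$$

Take $A=\operatorname{diag}(\sqrt{z_0},\dots,\sqrt{z_t},1,\dots,1)$. Let every load equal the unit vector $\mathbf g$ whose first $t+1$ entries are $\sqrt{|l_j(0)|/\Theta}$.

Since $\nabla_V\mathcal L=M^{-1}A(AV\Phi-\mathbf g\mathbf 1^\top)\Phi^\top$, induction shows that the columns of $AV_s$ lie in $\operatorname{span}\{A^2\mathbf g,\dots,A^{2s}\mathbf g\}$. Each residual at time $t$ therefore equals $-p(A^2)\mathbf g$ for a polynomial with $\deg p\le t$ and $p(0)=1$. By Cauchy–Schwarz,

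$$1=\sum_jl_j(0)p(z_j)\le\Theta\,\|p(A^2)\mathbf g\|.$$

Thus $\mathcal L(\theta_t)\ge\Theta^{-2}\mathcal L(\theta_0)$. The argument is unchanged if the loads are rescaled. $\square$

### B.5 PROOF OF THEOREM 4.1

Superscripts $V$ and $W$ denote the components of a parameter vector. Put $f=\mathcal L/(8\gamma)=\frac1{16}\langle Z,\mathcal HZ\rangle$. We first analyze a single cycle.

**Lemma B.1.** *There is an absolute constant $\chi_0>0$ with the following property. Let $W_0$ be smoothly $\ell$-regular. Given $x_0$, put $r=\|Z(x_0)\|$ and $\bar B=\nu(x_0^V)+nr$, and let $\mathcal U$ be the closed ball of radius $50r$ about $x_0$. Suppose that $\|W-W_0\|\le1/(2\xi)$ on $\mathcal U$ and that*

$$\chi:=\xi n\bar B(1+\bar B)\le\chi_0.$$

*Then the iteration (4), started with $x_{-1}=x_0$, stays in $\mathcal U$ and satisfies $f(x_t)\le32r^2/(t+4)^2$ for all $t\ge0$.*

*Proof.* All constants in $O(\cdot)$ are absolute, and $\chi_0$ is taken sufficiently small.

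**Step 1: estimates on $\mathcal U$.** The singular values of $\Psi$ lie in $[1/2,3/2]$, and $\xi\|V\|_2=O(\chi)$. By (8),

$$\tfrac12\|X\|\le\|J^*X\|\le2\|X\|.$$

The Jacobian $J$ is $\zeta$-Lipschitz with $\zeta=\xi(2+50\bar B)$, and $\zeta r=O(\chi)$. Consequently, the orthogonal projection $\Pi=J^*(JJ^*)^{-1}J$ is $O(\zeta)$-Lipschitz in operator norm. The pseudoinverse $\Psi^+=(\Psi^\top\Psi)^{-1}\Psi^\top$ is $O(\xi)$-Lipschitz, with $\|\Psi^+\|_2\le2$.

The function $\sqrt f=\frac14\|\mathcal H^{1/2}Z\|$ is $\frac12$-Lipschitz. The spectral bounds on $\mathcal H$ give

$$\|\nabla f\|\le\sqrt f,\qquad\|P_k\nabla_Vf\|\le2^{-k}\sqrt f,\qquad\|P_kZ\|\le8\cdot2^{k+n}\sqrt f.\tag{18}$$

For $x,y\in\mathcal U$, we have $\|Z(x)-Z(y)-J(y)(x-y)\|\le\frac\zeta2\|x-y\|^2$ and $\frac18\|\mathcal HZ(y)\|\le2\|\nabla f(y)\|$. Expanding $f$ therefore gives

$$-\zeta\|\nabla f(y)\|\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac12\|x-y\|^2.\tag{19}$$

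In the upper bound, the quadratic term contributes at most $\frac14\|x-y\|^2$, and $\zeta\|\nabla f(y)\|=O(\zeta r)\le\frac14$.

Define the interpolating output layer

$$V^*(W)=x_0^V-Z(x_0^V,W)\Psi(W)^+.$$

Then $Z(V^*(W),W)=0$ and $\|V^*(x_0^W)-x_0^V\|\le2r$. The map $W\mapsto Z(x_0^V,W)$ is $\xi\bar B$-Lipschitz and has norm $O(r)$, so $V^*$ is $O(\chi)$-Lipschitz. By (8),

$$\langle\nabla_Vf(V,W),V-V^*(W)\rangle=2f(V,W).\tag{20}$$

**Step 2: the induction hypothesis.** Put

$$d_t=x_t-x_{t-1},\qquad g_t=\nabla f(y_t),\qquad V_t^*=V^*(y_t^W),$$

$$\beta_t=\frac t{t+5},\qquad s_t=\frac t4,\qquad p_t=1+s_{t+1},\qquad\alpha_t=s_t(1+s_t).$$

We have $p_t\beta_t=s_t$, $p_t^2=\alpha_{t+1}+p_t$, and

$$d_{t+1}=\beta_td_t-g_t,\qquad y_{t+1}-y_t=\beta_{t+1}d_{t+1}-g_t.\tag{21}$$

Define

$$\mathcal E_t=f(x_t)+\tfrac12\|d_t\|^2,\qquad w_t=x_t^V+s_td_t^V-V_t^*,$$

$$\mathcal V_t=2(1+s_t)^2f(x_t)+\alpha_t\big(\|d_t\|^2-\tfrac12\|d_t^V\|^2\big)+\tfrac12\|w_t\|^2,$$

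$$D_t=\sum_{j\ge0}\big\|y^W_{\min(2^{j+1}-1,\,t)}-y^W_{\min(2^j-1,\,t)}\big\|.$$

We claim that, for every $t$,

$$x_t,y_t\in\mathcal U,\qquad D_t\le r,\qquad\mathcal V_t+\frac1{16}\sum_{i<t}(i+1)\mathcal E_i\le4r^2.\tag{22}$$

The claim implies the lemma. It holds at $t=0$, since $\mathcal V_0\le r^2/8+2r^2\le3r^2$.

Assume (22) for all $t\le T$. For these $t$,

$$\|w_t\|\le3r,\qquad s_t\|d_t\|\le3r,\qquad\mathcal E_t\le\frac{64r^2}{(t+1)^2}.\tag{23}$$

Whenever $x_t,y_t\in\mathcal U$, Step 1 also gives

$$\|g_t\|\le\sqrt{f(y_t)}\le\sqrt{f(x_t)}+\tfrac12\|d_t\|\le2\sqrt{\mathcal E_t}.\tag{24}$$

Now $\|y_T^W-x_0^W\|\le D_T\le r$, so $\|V_T^*-x_0^V\|\le3r$. Since $y_T^V=w_T+V_T^*-(s_T-\beta_T)d_T^V$ and $0\le\beta_T\le s_T$, we get $\|y_T-x_0\|\le10r$. Also $\|g_T\|\le16r$ and $\|d_{T+1}\|\le19r$. Hence $x_{T+1},y_{T+1}\in\mathcal U$, and

$$D_{T+1}\le D_T+\|y_{T+1}-y_T\|=O(r).\tag{25}$$

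**Step 3: the Lyapunov inequality.** Let $t\le T$. By (23) and (24), $2\zeta\|g_t\|\le1/(t+1)$. The two sides of (19) give

$$f(x_{t+1})\le f(y_t)-\tfrac12\|g_t\|^2,\qquad f(y_t)\le f(x_t)+\beta_t\langle g_t,d_t\rangle+\zeta\|g_t\|\beta_t^2\|d_t\|^2.\tag{26}$$

Together with (21), these imply

$$\mathcal E_{t+1}\le f(x_t)+\frac12\Big(1+\frac1{t+1}\Big)\beta_t^2\|d_t\|^2\le\mathcal E_t.\tag{27}$$

Let $w'=w_{t+1}+V_{t+1}^*-V_t^*$. Then

$$w'=w_t-p_tg_t^V,\qquad w_t=y_t^V-V_t^*+s_{t+1}\beta_td_t^V.$$

Expand the squares and use (20). The terms in $\langle g_t^V,d_t^V\rangle$ cancel, leaving

$$\tfrac12\|w'\|^2-\tfrac12\alpha_{t+1}\|d_{t+1}^V\|^2=\tfrac12\|w_t\|^2-\tfrac12\alpha_{t+1}\beta_t^2\|d_t^V\|^2-2p_tf(y_t)+\tfrac12p_t\|g_t^V\|^2.$$

By (26), the last two terms sum to at most $-2p_tf(x_{t+1})$.

Let $\mathcal V'$ be $\mathcal V_{t+1}$ with $w'$ in place of $w_{t+1}$. Add $2\alpha_{t+1}\mathcal E_{t+1}+2p_tf(x_{t+1})$ to the preceding identity and use (27). This gives

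$$\mathcal V'\le2\alpha_{t+1}f(x_t)+\alpha_{t+1}\beta_t^2\Big(\|d_t\|^2-\tfrac12\|d_t^V\|^2+\frac{\|d_t\|^2}{t+1}\Big)+\tfrac12\|w_t\|^2.$$

We have $\alpha_{t+1}\beta_t^2\le s_t^2=\alpha_t-s_t$ and $2(1+s_t)^2-2\alpha_{t+1}=s_t+\frac{11}8$. Therefore, using $d_0=0$ when $t=0$,

$$\mathcal V'\le\mathcal V_t-(s_t+1)f(x_t)-\frac{s_t}4\|d_t\|^2\le\mathcal V_t-\frac{t+1}{16}\mathcal E_t.$$

Convexity of the squared norm gives $\mathcal V_{t+1}\le\mathcal V'-\langle w_{t+1},V_{t+1}^*-V_t^*\rangle$. Summing over $t$,

$$\mathcal V_{T+1}+\frac1{16}\sum_{t\le T}(t+1)\mathcal E_t\le3r^2-\sum_{t\le T}\langle w_{t+1},V_{t+1}^*-V_t^*\rangle.\tag{28}$$

It remains to bound $D_{T+1}$ and the last sum.

**Step 4: dyadic time intervals.** Put $t_j=\min(2^j-1,T+1)$. Sums over $j$ below run over the indices with $t_j\le T$. Define

$$\Delta_j=y_{t_{j+1}}-y_{t_j},\qquad a_j=2^j\sqrt{\mathcal E_{t_j}}.$$

By (22) and (23), $\sum_{t\le T}(t+1)\mathcal E_t=O(r^2)$. For $j\ge1$, monotonicity of $\mathcal E_t$ gives $a_j^2\le4\sum_{2^{j-1}\le t<2^j}(t+1)\mathcal E_t$. Hence

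$$\sum_ja_j^2=O(r^2).\tag{29}$$

For $t_j\le t\le t_{j+1}$, each of $\|d_t\|$, $\|g_t\|$ and $\sqrt{f(y_t)}$ is $O(2^{-j}a_j)$, by (24) and (27). It follows that

$$\sum_{t_j\le t<t_{j+1}}\|y_{t+1}-y_t\|=O(a_j),\qquad\max_{t_j\le t\le t_{j+1}}\|w_t-w_{t_j}\|=O(a_j).\tag{30}$$

We will use the following fact twice. If $q_0=0$ and $0\le q_{t+1}\le\beta_tq_t+h_t$, then

$$\sum_{t\le t'}q_t\le\frac14\sum_{t<t'}(t+5)h_t.\tag{31}$$

It follows by multiplying the recursion by $t+5$ and summing.

Take $q_t=\|(I-\Pi(y_t))d_t\|$. Since $\Pi(y_t)g_t=g_t$, equation (21) gives

$$q_{t+1}\le\beta_tq_t+O(\zeta)\|y_{t+1}-y_t\|\|d_{t+1}\|\le\beta_tq_t+O(\zeta\mathcal E_t).$$

By (31), $\sum_{t\le T+1}q_t=O(\zeta r^2)$.

Let $e_j=(I-\Pi(y_{t_j}))\Delta_j$. On the $j$-th interval, $\Pi(y_t)$ varies by $O(\zeta a_j)$. Summing (21) over this interval therefore gives

$$\|e_j\|\le\sum_{t_j<t\le t_{j+1}}q_t+O(\zeta a_j^2),\qquad\text{and so}\qquad\sum_j\|e_j\|=O(\chi r).\tag{32}$$

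Let a subscript $(j)$ denote evaluation at $y_{t_j}$. The vector $\Delta_j-e_j$ lies in the range of $J_{(j)}^*$. Thus there is a matrix $X_j$ with

$$\Delta_j^V=X_j\Psi_{(j)}^\top+e_j^V,\qquad\Delta_j^W=(\Psi'_{(j)})^*[V_{(j)}^\top X_j]+e_j^W.\tag{33}$$

**Step 5: matching time intervals with spectral bands.** Define

$$v_k=\sum_j\|P_k\Delta_j^V\|,\qquad b_k=\|P_kx_0^V\|_2+v_k,\qquad\bar e_k=\sum_j\|P_ke_j^V\|.$$

Then $\|P_kV_{(j)}\|_2\le b_k$ at every endpoint, including the last. Minkowski's inequality and (32) give $\|\bar e\|=O(\chi r)$. We estimate $v_k$ in three ranges of $j$.

*Early times, $j<k$.* Apply (31) to $q_t=\|P_kd_t^V\|$ and $h_t=\|P_kg_t^V\|$. With (21) and the second bound in (18), this yields

$$\sum_{j<k}\|P_k\Delta_j^V\|=O\Big(\sum_{t<t_k}(t+1)\|P_kg_t^V\|\Big)=O\Big(\sum_{j<k}2^{j-k}a_j\Big).$$

*Intermediate times, $k\le j\le k+n$.* By (30), $\|P_k\Delta_j^V\|=O(a_j)$.

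*Late times, $j>k+n$.* By the third bound in (18), $\|P_kZ\|=O(2^{k+n-j}a_j)$ at both ends of the interval. The definition of $Z$ and equation (33) give, respectively,

$$\Delta_j^V\Psi_{(j)}=Z_{(j+1)}-Z_{(j)}-V_{(j+1)}(\Psi_{(j+1)}-\Psi_{(j)}),$$

$$\Delta_j^V=\Delta_j^V\Psi_{(j)}\Psi_{(j)}^++e_j^V(I-\Psi_{(j)}\Psi_{(j)}^+).$$

Consequently,

$$\|P_k\Delta_j^V\|\le O(2^{k+n-j}a_j)+2\xi b_k\|\Delta_j^W\|+\|P_ke_j^V\|.$$

Adding the three ranges, we obtain

$$v_k\le O\Big(\sum_j\min\{2^{j-k},1,2^{k+n-j}\}\,a_j\Big)+2\xi D_{T+1}b_k+\bar e_k.$$

The first term is a convolution with a kernel of $\ell^1$ norm $n+3$. By Young's inequality, (25) and (29),

$$\|v\|\le O(nr)+O(\xi r)\big(\nu(x_0^V)+\|v\|\big).$$

Since $\xi r\le\chi$ and $\xi\nu(x_0^V)\le\chi$, we conclude that $\|v\|=O(nr)$ and $\|b\|=O(\bar B)$.

**Step 6: closing the induction.** The first equation in (33) gives $\|P_kX_j\|\le2(\|P_k\Delta_j^V\|+\|P_ke_j^V\|)$. The second equation, with (9) and (32), then gives

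$$D_{T+1}\le2\xi\sum_kb_k(v_k+\bar e_k)+O(\chi r)=O(\xi\bar Bnr)+O(\chi r)=O(\chi r)\le r.$$

In the last sum of (28), replace $w_{t+1}$ by $w_{t_j}$ on the $j$-th interval. The increments of $V_t^*$ then telescope, and (30) bounds the replacement error. Thus

$$\Big|\sum_{t\le T}\langle w_{t+1},V_{t+1}^*-V_t^*\rangle\Big|\le O(\chi)\sum_j\big(r\|\Delta_j^W\|+a_j^2\big)=O(\chi r^2)\le r^2.$$

Hence (22) holds at $T+1$. $\square$

**Proof of Theorem 4.1.** We show by induction that

$$r_i:=\|Z(\theta^{(i)})\|\le2^{-i}R,\qquad\|\theta^{(i)}-\theta_0\|\le100R(1-2^{-i}).$$

Both bounds hold for $i=0$. Given them for $i$, the ball of radius $50r_i$ about $\theta^{(i)}$ lies within distance $100R$ of $\theta_0$. By (1), the quantity $\bar B$ for this cycle is at most $101B$. For a sufficiently small absolute $c_0$, condition (5) gives $100R\le1/(2\xi)$ and $\chi\le101^2c_0\le\chi_0$.

Lemma B.1 therefore applies. The cycle stays within distance $50r_i$ of $\theta^{(i)}$, and

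$$f(\theta^{(i+1)})\le\frac{32r_i^2}{(46\bar\kappa)^2}\le\frac{r_i^2}{64\bar\kappa^2}.$$

Since $f\ge\|Z\|^2/(16\bar\kappa^2)$ everywhere, this implies both $r_{i+1}\le r_i/2$ and $f(\theta^{(i+1)})\le f(\theta^{(i)})/4$. The induction closes, and the theorem follows. $\square$
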